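\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for a second order dynamical system\\ with penalty term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c{t} and Csetnek proved that, under the Attouch--Czarnecki condition and a growth condition on $\beta$, the trajectories of $\ddot x(t)+\gamma\dot x(t)+\nabla\phi(x(t))+\beta(t)\nabla\psi(x(t))=0$ converge weakly to a minimizer of the convex function $\phi$ over the set of minimizers of the convex function $\psi$, and that the objective values converge to the optimal one. We give a short, self-contained proof of all six statements of their theorem. It rests on one inequality, independent of the dynamics, which replaces the objective gap by its absolute value. Used under the integral sign it gives the integral estimates, and used pointwise it gives the limits. The argument also shows that the objective gap is absolutely integrable, and that neither a lower bound on $\phi$ nor the monotonicity of $\beta$ is needed.\vspace{1ex}

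\noindent\textbf{Key Words.} heavy ball system, penalty methods, hierarchical minimization, Lyapunov analysis, Attouch--Czarnecki condition\vspace{1ex}

\noindent\textbf{AMS subject classification.} 34G20, 37N40, 47J25, 90C25

\section{Introduction}\label{sec1}

Let $\phi$ and $\psi$ be differentiable convex functions on a real Hilbert space $\Hi$, with $\min\psi=0$. The hierarchical minimization problem
\begin{equation}\label{opt}
\inf_{x\in C}\phi(x),\qquad C:=\argmin\psi,
\end{equation}
has the same solutions as the variational inequality
\begin{equation}\label{vi}
\text{find } z\in C \text{ such that } -\nabla\phi(z)\in N_C(z).
\end{equation}
We use the following notation:
\begin{itemize}
\item $N_C(z)=\{p\in\Hi:\langle p,y-z\rangle\le0\ \forall y\in C\}$ is the normal cone at $z\in C$, and $\ran N_C$ is the union of these cones;
\item $\sigma_C(p)=\sup_{y\in C}\langle p,y\rangle$ is the support function, so that $\sigma_C(p)=\langle p,z\rangle$ for $p\in N_C(z)$;
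\item $\psi^*(p)=\sup_{y\in\Hi}\{\langle p,y\rangle-\psi(y)\}$ is the Fenchel conjugate.
\end{itemize}

Attouch and Czarnecki \cite{AC10} approached \eqref{opt} through the subgradient flow of $\phi+\beta(t)\psi$, with a growing penalty parameter $\beta$. They introduced the condition
\begin{equation}\label{H}\tag{$H$}
\int_0^{+\infty}\beta(t)\left[\psi^*\left(\frac{p}{\beta(t)}\right)-\sigma_C\left(\frac{p}{\beta(t)}\right)\right]dt<+\infty\qquad\forall p\in\ran N_C .
\end{equation}
For $\psi=\frac12\dist(\cdot,C)^2$ the integrand equals $\|p\|^2/(2\beta(t))$, so \eqref{H} holds whenever $1/\beta$ is integrable. Bo\c{t} and Csetnek \cite{BC17} treated the inertial system
\begin{equation}\label{sys}
\ddot x(t)+\gamma\dot x(t)+\nabla\phi(x(t))+\beta(t)\nabla\psi(x(t))=0,\qquad\gamma>0,
\end{equation}
and thereby answered a question from \cite{AC17}. Their main result, \cite[Theorem 8]{BC17}, gives weak convergence of the trajectory to a solution of \eqref{opt}, convergence of the objective values, and decay and integrability of the penalty term and of the kinetic energy.

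The difficulty is that $x(t)$ need not belong to $C$, so the gap $\phi(x(t))-\min_C\phi$ has no sign. The proof in \cite{BC17} first bounds $x$ and $\dot x$ by a Gronwall argument. It then establishes the convergence of four improper integrals with signed integrands, applies a lemma of Alvarez on second order differential inequalities, and shows separately that $\psi(x(t))\to0$. For the inequality $\liminf_{t\to+\infty}\phi(x(t))\ge\min_C\phi$ it refers to the proof of \cite[Lemma 3.4]{AC10}. The sequel \cite{BC19} on Hessian-driven damping keeps all of these steps except the lemma of Alvarez. The extension \cite{BCL18} to monotone inclusions concerns ergodic convergence and the strongly monotone case.

The proof given here needs none of these steps. Lemma \ref{key} shows that the gap may be replaced by its absolute value, at the price of a small fraction of the penalty term and of an error which is integrable and tends to zero. After this replacement, two first order differential inequalities give all the integral estimates. The same lemma then bounds the velocity, the gap and the penalty term together by a quantity tending to zero. Weak compactness enters only at the very end, through the Opial Lemma.

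Several ingredients come from earlier work. The two derivative computations are those of \cite{BC17}. We write one of them with a completed square, as is customary for inertial systems (see \cite{SBC16}, and \cite{ABHN25} for the heavy ball system with time scaling). Keeping a part of the penalty term in reserve is a device of \cite{AC10}, and the integrand of \eqref{H} is used in \cite{ACC18} to estimate the optimal value of the penalized problem. In \cite{BC19} the convergence of the distance to a solution is deduced from the limits of energies.

The closest recent arguments concern other dynamics, with a regularization parameter that decays like a power of time. Bo\c{t}, Chenchene, Csetnek and Hulett \cite[proof of Theorem 2.3]{BCCH25} use absolute summability of a weighted gap to identify a limit. They work with a one-parameter family of energies and, under the Attouch--Czarnecki condition, separate the two function values only after proving weak convergence. Bo\c{t}, Chenchene and Hulett \cite[Lemma 2.4]{BCH26} observe that the integrand in an analogue of \eqref{H} is monotone and therefore decays. What we add is the combination of these ideas into the single inequality \eqref{key-ineq}, and the resulting short proof for \eqref{sys}.

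\section{Preliminaries}\label{sec2}

The only fact about differential inequalities that we need is the following standard one (compare \cite[Lemma 5.1]{AAS14}). Throughout, \emph{integrable} means Lebesgue integrable on $[0,+\infty)$.

\begin{lemma}\label{fejer}
Let $F:[0,+\infty)\to\R$ be of class $C^1$ and bounded from below. Suppose that $\dot F+a\le b$, where $a\ge0$ is continuous and $b\ge0$ is integrable. Then $a$ is integrable and $F(t)$ has a finite limit as $t\to+\infty$.
\end{lemma}

\begin{proof}
Integration gives $\int_0^ta\le F(0)-\inf F+\int_0^{+\infty}b$ for every $t\ge0$. Moreover, $F(t)+\int_t^{+\infty}b$ is nonincreasing and bounded from below, and its second term tends to zero.
\end{proof}

We adopt the standing hypotheses of \cite{BC17}:
\begin{itemize}
\item[$(H_\psi)$] $\psi:\Hi\to[0,+\infty)$ is convex and Fr\'echet differentiable, $\nabla\psi$ is Lipschitz continuous, and $C=\psi^{-1}(0)$ is nonempty;
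\item[$(H_\phi)$] $\phi:\Hi\to\R$ is convex, Fr\'echet differentiable and bounded from below, $\nabla\phi$ is Lipschitz continuous, and the solution set $S$ of \eqref{opt} is nonempty.
\end{itemize}
A \emph{trajectory} is a map $x:[0,+\infty)\to\Hi$ such that $x$ and $\dot x$ are locally absolutely continuous and \eqref{sys} holds almost everywhere. The function $\beta$ will always be continuous. Hence each initial position and velocity determine exactly one trajectory, by the Cauchy--Lipschitz theorem. Since $\dot x$ is then a primitive of a continuous function, $x$ is of class $C^2$ and \eqref{sys} holds for every $t\ge0$.

\section{Convergence of the trajectory and of the function values}\label{sec3}

Besides \eqref{H}, we impose the growth condition of \cite{BC17}:
\begin{itemize}
\item[$(H_\beta)$] $\beta:[0,+\infty)\to(0,+\infty)$ is of class $C^1$, and $0\le\dot\beta\le k\beta$ for some $k\in[0,\gamma)$.
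\end{itemize}
The key estimate does not involve the dynamical system.

\begin{lemma}\label{key}
Suppose that $(H_\psi)$, $(H_\phi)$, $(H_\beta)$ and \eqref{H} are satisfied, and let $z\in S$ and $\varepsilon>0$. There is an integrable function $r:[0,+\infty)\to[0,+\infty]$ with $\lim_{t\to+\infty}r(t)=0$ such that
\begin{equation}\label{key-ineq}
|\phi(y)-\phi(z)|\le\phi(y)-\phi(z)+\varepsilon\beta(t)\psi(y)+r(t)\qquad\forall y\in\Hi\ \ \forall t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{vi}, the vector $p:=-\frac2\varepsilon\nabla\phi(z)$ belongs to $N_C(z)$. Hence
\begin{equation}\label{r}
r(t):=\varepsilon\sup_{y\in\Hi}\big\{\langle p,y-z\rangle-\beta(t)\psi(y)\big\}
=\varepsilon\beta(t)\left[\psi^*\left(\frac{p}{\beta(t)}\right)-\sigma_C\left(\frac{p}{\beta(t)}\right)\right].
\end{equation}
The second expression is integrable by \eqref{H}. The first is nonnegative (take $y=z$) and nonincreasing in $t$ (as $\dot\beta\ge0$ and $\psi\ge0$). Therefore $r(t)\to0$. If $\phi(y)\ge\phi(z)$, then \eqref{key-ineq} is obvious. Otherwise it follows from the convexity of $\phi$ and the definition of $r$:
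\[
2\big(\phi(z)-\phi(y)\big)\le\varepsilon\langle p,y-z\rangle\le\varepsilon\beta(t)\psi(y)+r(t).\qedhere
\]
\end{proof}

Weak convergence will come from the classical lemma of Opial \cite{O67}, whose proof we recall.

\begin{lemma}\label{opial}
Let $\emptyset\ne S\subseteq\Hi$ and $x:[0,+\infty)\to\Hi$. Suppose that, as $t\to+\infty$, $\|x(t)-z\|$ has a finite limit for each $z\in S$, and all weak sequential cluster points of $x(t)$ lie in $S$. Then $x(t)$ converges weakly to a point of $S$.
\end{lemma}

\begin{proof}
Since $x(t)$ is bounded for large $t$, it suffices to show that any two such cluster points $z_1,z_2$ coincide. Expanding $\|x(t)-z_2\|^2-\|x(t)-z_1\|^2$ shows that $\langle x(t),z_1-z_2\rangle$ converges. Its limit equals both $\langle z_1,z_1-z_2\rangle$ and $\langle z_2,z_1-z_2\rangle$, so $z_1=z_2$.
\end{proof}

The next result is \cite[Theorem 8]{BC17}, with two differences. The assumption $\beta(t)\to+\infty$ is omitted, and the second estimate in (iii) is added.

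\begin{theorem}\label{main}
Suppose that $(H_\psi)$, $(H_\phi)$, $(H_\beta)$ and \eqref{H} are satisfied. Every trajectory $x$ of \eqref{sys} has the following properties:
\begin{enumerate}
\item[(i)] $\lim_{t\to+\infty}\phi(x(t))=\min_C\phi$;
\item[(ii)] $\lim_{t\to+\infty}\beta(t)\psi(x(t))=\lim_{t\to+\infty}\psi(x(t))=0$;
\item[(iii)] $\int_0^{+\infty}\beta(t)\psi(x(t))\,dt<+\infty$ and $\int_0^{+\infty}|\phi(x(t))-\min_C\phi|\,dt<+\infty$;
\item[(iv)] $\int_0^{+\infty}\|\dot x(t)\|^2\,dt<+\infty$;
\item[(v)] $\lim_{t\to+\infty}\|\dot x(t)\|=0$;
\item[(vi)] $x(t)$ converges weakly to some $x_\infty\in S$ as $t\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $z\in S$. Omitting the variable $t$, put
\[
u=\phi(x)-\phi(z),\qquad w=\beta\psi(x)\ge0,\qquad g=\nabla\phi(x)+\beta\nabla\psi(x)=-\ddot x-\gamma\dot x .
\]
The chain rule with $\dot\beta\le k\beta$, and the convexity of $\phi+\beta\psi$, give respectively
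\begin{equation}\label{basic}
\dot u+\dot w\le\langle g,\dot x\rangle+kw,\qquad\langle g,x-z\rangle\ge u+w .
\end{equation}
Lemma \ref{key}, applied with $\varepsilon=\frac{\gamma-k}{2\gamma}\in(0,\frac12]$ and $y=x(t)$, gives
\begin{equation}\label{K}
|u|+\varepsilon w\le u+2\varepsilon w+r .
\end{equation}
We use two energies, both of class $C^1$ and bounded from below:
\[
V=\tfrac12\|\dot x+\gamma(x-z)\|^2+u+w,\qquad E=\tfrac12\|\dot x\|^2+u+w .
\]

\emph{(iii)} The derivative of $\dot x+\gamma(x-z)$ is $-g$. Hence, by \eqref{basic} and \eqref{K},
\begin{equation}\label{dV}
\dot V\le-\gamma\langle g,x-z\rangle+kw\le-\gamma(u+2\varepsilon w)\le-\gamma(|u|+\varepsilon w)+\gamma r .
\end{equation}
By Lemma \ref{fejer}, $|u|$ and $w$ are integrable and $V$ has a finite limit.

\emph{(iv)} Again by \eqref{basic},
\begin{equation}\label{dE}
\dot E\le\langle\ddot x+g,\dot x\rangle+kw=-\gamma\|\dot x\|^2+kw .
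\end{equation}
By Lemma \ref{fejer} and (iii), $\|\dot x\|^2$ is integrable and $E$ has a finite limit.

\emph{(i), (ii), (v)} All three terms of $E$ are integrable, so its limit is $0$. From \eqref{K} and $2\varepsilon\le1$ we get
\[
\tfrac12\|\dot x\|^2+|u|+\varepsilon w\le E+r\longrightarrow0\qquad(t\to+\infty).
\]
Thus $\|\dot x\|$, $u$ and $w$ tend to $0$, and so does $\psi(x)\le w/\beta(0)$.

\emph{(vi)} The function $\|\dot x+\gamma(x-z)\|^2=2(V-u-w)$ has a finite limit, and $\|\dot x\|\to0$. Hence $\|x-z\|$ has a finite limit, for every choice of $z\in S$. Let $\bar x$ be a weak sequential cluster point of $x(t)$ as $t\to+\infty$. Continuous convex functions are weakly lower semicontinuous, so (ii) and (i) give $\psi(\bar x)=0$ and $\phi(\bar x)\le\min_C\phi$. Thus $\bar x\in S$, and Lemma \ref{opial} applies.
\end{proof}

\begin{remark}
With $h=\frac12\|x-z\|^2$ one has $V=E+\gamma(\dot h+\gamma h)$. The estimate $\dot V\le-\gamma(u+2\varepsilon w)$ in \eqref{dV} is therefore \cite[(16)]{BC17}, and \eqref{dE} is \cite[(27)]{BC17}. The simplification lies in the passage from these two estimates to the conclusions.
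\end{remark}

The strongly convex case, \cite[Theorem 9]{BC17}, now needs no further Lyapunov analysis.

\begin{theorem}\label{strong}
In the setting of Theorem \ref{main}, let $\phi$ be strongly convex. Then \eqref{opt} has exactly one solution, and $x(t)$ converges to it in norm as $t\to+\infty$.
\end{theorem}

\begin{proof}
Strict convexity gives $S=\{z\}$ for some $z$. If $\mu>0$ is a modulus of strong convexity, then
\[
\frac\mu2\|x(t)-z\|^2\le\phi(x(t))-\phi(z)-\langle\nabla\phi(z),x(t)-z\rangle ,
\]
and the right-hand side tends to $0$ by Theorem \ref{main}(i) and (vi).
\end{proof}

\begin{remark}
The hypotheses of Theorems \ref{main} and \ref{strong} can be weakened as follows.
\begin{enumerate}
\item[(a)] The Lipschitz continuity of the gradients serves only for existence and uniqueness. The proofs apply to any trajectory when $\phi$ and $\psi$ are convex and of class $C^1$.

\item[(b)] The lower bound on $\phi$ can be dropped. It was used only to bound $V$ and $E$ from below. These functions are continuous, and by \eqref{K} both are at least $-r$, which tends to $0$.

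\item[(c)] The condition $\dot\beta\ge0$ can be replaced by $\inf\beta>0$, which is automatic if $\beta(t)\to+\infty$. In that case $\psi(x)\le w/\inf\beta$, and only the limit $r(t)\to0$ needs a new argument. Define $\tilde r$ by \eqref{r} with $e^kp\in N_C(z)$ in place of $p$; it is integrable by \eqref{H}. For $s\in[t,t+1]$ we have $\beta(s)\le e^k\beta(t)$, hence $e^kr(t)\le\tilde r(s)$. It follows that
\[
0\le e^kr(t)\le\int_t^{t+1}\tilde r(s)\,ds\longrightarrow0\qquad(t\to+\infty).
\]
This covers oscillating penalties such as $\beta(t)=(1+t)^2(2+\sin t)$, with $\gamma>3$ and $\psi=\frac12\dist(\cdot,C)^2$.

\item[(d)] As noted in \cite{BC17}, the growth condition is needed only for $t\ge t_0$, for some $t_0\ge0$. It suffices to apply the results to $x(t_0+\cdot)$ and $\beta(t_0+\cdot)$.
\end{enumerate}
\end{remark}

\end{document}
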